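# Additive approximation thresholds for near-gathering of energy-constrained mobile agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the task of moving $k$ agents in an edge-weighted graph, each by a distance of at most its budget, so that the largest distance between two agents is minimized. If all budgets are at most $b$, then not moving at all has additive error at most $2b$. For agents that may stop inside edges, Bärtschi et al. proved that errors below $\frac43b$ are NP-hard to guarantee, and left the range up to $2b$ open.

We close this gap. Assuming $\mathrm P\ne\mathrm{NP}$, the best error achievable in polynomial time is (i) $(2-k^{-1+o(1)})\,b$ on general graphs, (ii) $(2-\Theta(1/w))\,b$ on graphs of fixed treewidth $w\ge15$, and (iii) exactly $(2-\frac{2}{2L-1})\,b$ if an optimum can be covered by a fixed number $L$ of balls whose radius is half its diameter. Under the same assumption, a minor-closed class admits an error $\alpha b$ with a constant $\alpha<2$ if and only if it is not the class of all graphs. If agents must stop on nodes, the error $2b$ is optimal already for treewidth 15.

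*Keywords:* mobile agents, limited battery, gathering, additive approximation, treewidth, graph minors

## 1. Introduction

Agents with small batteries may be unable to meet, but they can still try to end up close to each other. Bärtschi, Bampas, Chalopin, Das, Karousatou and Mihalák [1] introduced this task under the name *near-gathering*. When the agents start far apart compared with their range, even standing still has a good approximation ratio. The informative measure is then the additive error, in units of the budget.

**Near-Gathering.** We consider the objective MinDiam, the largest distance between two agents. If no agent can travel further than $b$, then moving reduces no distance by more than $2b$. Standing still therefore has error at most $2b$, and the question is how much of this an efficient algorithm can save.

If agents must stop on nodes, it can save nothing unless $\mathrm P=\mathrm{NP}$. If they may stop inside edges, the known lower bound on the error is only $\frac43b$ [1, Theorem 8]. This is the one result in [1] for which the two scenarios differ, and its authors ask whether the difference is real.

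**Our Model.** Let $G=(V,E,\omega)$ be a connected undirected graph with positive edge lengths. An edge $e$ is a segment of length $\omega(e)$, and a *point* is a node or a position inside an edge. We write $d$ for the shortest-path distance between points. Lengths and budgets are rational, and after scaling we may take them to be integers. The size of the input is $n$.

**Definition 1** (MinDiam [1])**.**

*Instance:* A graph $G$, starting nodes $p_1,\dots,p_k$, and budgets $b_1,\dots,b_k>0$. We put $b=\max_ib_i$.

*Feasible solution:* A configuration $\mathbf C=(c_1,\dots,c_k)$ of points with $d(p_i,c_i)\le b_i$ for all $i$. With *node stops*, every $c_i$ must be a node. With *arbitrary stops*, there is no further restriction.

*Goal:* Minimize $\mathit{Diam}(\mathbf C)=\max_{i,j}d(c_i,c_j)$. The minimum is denoted by $\mathrm{OPT}$.

An algorithm has *error* $\alpha b$ if it always returns a feasible $\mathbf C$ with $\mathit{Diam}(\mathbf C)\le\mathrm{OPT}+\alpha b$. Stops are arbitrary unless we say otherwise. The achievable error turns out to depend on the following parameter.

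**Definition 2** (Cover number)**.** The *cover number* of an instance is the least $L$ such that some optimum configuration lies in the union of $L$ balls of radius $\mathrm{OPT}/2$. The centers of the balls may be arbitrary points.

The cover number is at most $k$. On a tree it is 1, as witnessed by the midpoint between two farthest agents.

**Related Work.** Besides the additive bounds above, [1] gives a 2-approximation for MinDiam, a matching multiplicative lower bound, and an exact algorithm on trees. The hard instances there contain large cliques. We know of no later improvement of the additive bounds. Demaine et al. [2] minimize the movement needed to reach a prescribed type of configuration. Arkin and Hassin [3] study the choice of representatives of given sets with minimum diameter.

Chepoi, Estellon and Vaxès [4] proved that a planar graph of diameter $2r$ can be covered by a constant number of balls of radius $r$. Bousquet and Thomassé [5] and Bousquet et al. [6] extended this to graphs excluding a minor. We use the bound of [6].

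Our reductions start from the hardness of graph coloring, due to Feige and Kilian [7] and Zuckerman [8], and of hypergraph coloring, due to Dinur, Regev and Smyth [9]. From [1] we take the idea of letting an agent choose a label by walking along an edge. We also take the idea of using two copies of an instance to force all agents of one copy to move. Section 4 excludes colors one at a time, in the spirit of Zykov's graphs of large chromatic number [11].

**Our Contribution and Paper Organization.** The table lists our bounds for polynomial-time algorithms. The parameters $L,w,h$ and $\varepsilon>0$ are fixed.

| Instances | Error achieved | Impossible unless $\mathrm P=\mathrm{NP}$ |
|---|---|---|
| all | $(2-\frac2{2k-1})b$ | $(2-k^{-1+\varepsilon})b$ |
| cover number at most $L$, $L\ge2$ | $(2-\frac2{2L-1})b$ | any smaller error |
| treewidth at most $w$, $w\ge15$ | $(2-\frac2{2w+1})b$ | errors below $(2-\frac{10}{w-9})b$ |
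| $K_h$-minor-free, $h\ge17$ | $(2-\Omega(h^{-2}\log^{-3/2}h))b$ | errors below $(2-\frac{10}{h-11})b$ |
| node stops, treewidth at most 15 | $2b$ (trivial) | any smaller error |

All lower bounds hold in unweighted graphs with unit budgets. For $L=1,2,3,4,\dots$ the exact thresholds are $0,\frac43,\frac85,\frac{12}7,\dots$ times $b$. The exact solvability on trees and the constant $\frac43$ of [1] thus correspond to the first two terms of a sequence that converges to 2.

The question of [1] has an answer in two parts. On general graphs, stopping inside edges saves only a vanishing fraction of $b$. On every proper minor-closed class, including planar graphs, it saves a constant fraction, whereas node stops allow no saving even at bounded treewidth.

Section 2 gives the algorithm. Section 3 sets up our reductions and treats general graphs. Section 4 contains the main result, the lower bound for bounded cover number and treewidth. Section 5 draws the consequences for graph classes and node stops.

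## 2. Preliminaries and Staggered Movement

**Preliminaries.** We first show that the optimum is a fraction of polynomial encoding length.

**Lemma 1.** *For integer lengths and budgets, $\mathrm{OPT}$ is a fraction with denominator at most $Q=2^{k+1}$. Moreover, some optimum configuration has rational positions on the edges.*

*Proof.* An optimum $(o_1,\dots,o_k)$ exists by compactness. Fix an edge $e_i$ containing $o_i$, and let the variable $x_i\in[0,\omega(e_i)]$ describe a position on it. Fix a shortest path from $p_i$ to $o_i$ for each $i$, and one from $o_i$ to $o_j$ for each pair.

Require that the same routes, with their ends moved to the variable positions, have lengths at most $b_i$ and $D$, respectively. This gives constraints $\pm x_i\le\text{const}$ and $\pm x_i\pm x_j-D\le\text{const}$ with integer constants. A route within a common edge gives the two constraints $\pm(x_i-x_j)\le D$. Add $D\ge0$ and minimize $D$.

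Every solution of this linear program is a feasible configuration of diameter at most $D$, and the chosen optimum is a solution. So the value of the program is $\mathrm{OPT}$, and it is attained at a vertex. Each row has at most three nonzero entries, all $\pm1$. By Cramer's rule and Hadamard's inequality, the denominators of a vertex are at most $3^{(k+1)/2}\le Q$. □

An algorithm cannot be expected to find optimum positions. It can, however, find positions that are close enough to all *starting* nodes.

**Definition 3** (Targets)**.** For $D\ge0$, the set of *targets* of agent $i$ is
$$A_i(D)=\{a\in G\mid d(p_i,a)\le b_i\text{ and }d(a,p_j)\le D+b_j\text{ for all }j\}.$$
We call $D$ *$L$-admissible* if there are points $z_0,\dots,z_{L-1}$, and for every agent $i$ a target $a_i\in A_i(D)$ and a class $\ell(i)\in\{0,\dots,L-1\}$, such that $d(a_i,z_{\ell(i)})\le D/2$.

**Lemma 2.** *In time $n^{O(L)}$ one can find an $L$-admissible value $D$, with targets and classes, such that $D\le\mathrm{OPT}$ whenever the cover number is at most $L$. For $L=k$, polynomial time suffices.*

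*Proof.* Admissibility is preserved when $D$ increases, and $2\sum_e\omega(e)$ is admissible. An optimum configuration satisfies $d(o_i,p_j)\le d(o_i,o_j)+b_j$, so $o_i\in A_i(\mathrm{OPT})$. Hence $\mathrm{OPT}$ is $L$-admissible if the cover number is at most $L$.

Next we test a given rational $D$. The set $A_i(D)$ is an intersection of $k+1$ balls around nodes, so it meets each edge in $O(k)$ closed intervals. Let $Z_i$ be the set of points within distance $D/2$ of $A_i(D)$. It is the union of these intervals and of the balls of radius $D/2$ around their endpoints. So it too consists of polynomially many closed intervals, which we can compute.

The value $D$ is $L$-admissible exactly if some $L$ points meet all the sets $Z_i$. Each such point can slide along its edge to a node or to an interval endpoint without leaving any $Z_i$. It therefore suffices to try all $L$-tuples of these polynomially many candidates. For $L=k$, we only check that every $A_i(D)$ is nonempty and give each agent its own class.

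If $0$ is admissible, return it. Otherwise use bisection to find an inadmissible $D^-$ and an admissible $D^+$ with $0<D^+-D^-<Q^{-2}$. The interval $(D^-,D^+)$ contains at most one fraction with denominator at most $Q$, and continued fractions find it in polynomial time [12, Section 5.1]. Return this fraction if it exists and is admissible, and return $D^+$ otherwise.

If $\mathrm{OPT}$ is admissible, then $\mathrm{OPT}>D^-$. By Lemma 1, it either equals that fraction or is at least $D^+$. □

**Staggered movement.** Targets in the same class are within distance $D$ of each other. Targets in different classes may be incompatible: one agent may walk away from another. Algorithm 1 lets different classes stop at different distances from their targets. For each pair of classes, the progress of one then outweighs the damage done by the other.

---

**Algorithm 1** MinDiam (staggered movement)

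**Input:** An instance of MinDiam and an integer $L\ge1$.
**Output:** A feasible configuration $\mathbf C$.

1. Compute $D$, the targets $a_i$ and the classes $\ell(i)$ by Lemma 2.
2. Put $g=\frac2{2L-1}$, and put $r_i=\ell(i)\,gb$ for every agent $i$.
3. If $d(p_i,a_i)\le r_i$, let $c_i=p_i$. Otherwise let $c_i$ be the point at distance $r_i$ from $a_i$ on a shortest path from $p_i$ to $a_i$.
4. Return $(c_1,\dots,c_k)$.

---

**Theorem 1** (Upper bound)**.** *Algorithm 1 runs in time $n^{O(L)}$ and has error $(2-\frac2{2L-1})b$ on instances of cover number at most $L$. With $L=k$, it runs in polynomial time and has error $(2-\frac2{2k-1})b$ on all instances.*

*Proof.* The configuration is feasible because every target is reachable. We have $r_i\le(L-1)gb=(1-\frac g2)b$. By Step 3,
$$d(c_i,a_i)\le r_i\qquad\text{and}\qquad d(p_i,c_i)\le\max\{0,b_i-r_i\}\le b-r_i.$$
If $\ell(i)=\ell(j)$, then $d(a_i,a_j)\le D$, so
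$$d(c_i,c_j)\le r_i+D+r_j\le D+(2-g)b.$$
If $\ell(i)<\ell(j)$, then $r_j-r_i\ge gb$, so
$$d(c_i,c_j)\le d(c_i,a_i)+d(a_i,p_j)+d(p_j,c_j)\le r_i+(D+b)+(b-r_j)\le D+(2-g)b.$$
Lemma 2 gives $D\le\mathrm{OPT}$ and the running times. □

## 3. Hardness on General Graphs

In this section we show that the saving of about $b/k$ in Theorem 1 is nearly the largest possible.

**Theorem 2** (General graphs)**.** *Let $0<\varepsilon<1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm has error $(2-k^{-1+\varepsilon})b$, even in unweighted graphs with unit budgets.*

We first describe the instances used in all our reductions. A structural result (Lemma 3) then shows that staggering is forced on them: agents with incompatible choices must walk different distances.

**Definition 4** (Hub instances)**.** Every agent $i$ has budget 1 and starts at the center $p_i$ of its own star, whose edges have length 1. The remaining nodes are called *hubs*.

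Agent $i$ may be *attached* to a hub $u$ with an integer *offset* $f(i,u)$. In that case a nonempty set of leaves of its star is *joined* to $u$, by edges of length $R+4f(i,u)$. Here $R=8W+1$, where $W$ is the largest absolute value of an offset. There are no other edges.

An agent can reach exactly the points of its star. We describe its position by a leaf $\lambda_i$ and by the distance $\delta_i\in[0,1]$ that it walks towards $\lambda_i$. If $\delta_i=0$, the leaf is arbitrary. If $W$ is polynomially bounded, subdividing the edges at the hubs gives an equivalent unweighted instance of polynomial size.

The *sum* of two agents $i,j$ at a hub $u$ to which both are attached is $f(i,u)+f(j,u)$. The pair is *near* if one of its sums is negative, and *far* otherwise. A hub with sum zero is *tight* for the pair. Two leaves $\lambda_i,\lambda_j$ of a far pair *conflict* if no tight hub is joined to both.

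**Lemma 3.** *Let $i\ne j$ be agents of a hub instance.*

*(a) If the pair is near, or if it is far and the leaves $\lambda_i,\lambda_j$ do not conflict, then $d(\lambda_i,\lambda_j)\le2R$.*

*(b) Suppose the pair is far and $d(c_i,c_j)\le2R+2-\gamma$ with $\gamma>0$. Then $\delta_i+\delta_j\ge\gamma$. If $\lambda_i$ and $\lambda_j$ conflict, then also $|\delta_i-\delta_j|\ge\gamma$.*

*Proof.* (a) A hub with a negative sum gives a path of length at most $2+(2R-4)+2$. A tight hub joined to both leaves gives a path of length $2R$.

(b) Every path between the two stars visits a hub. A path through two or more hubs has length at least $4(R-4W)=2R+2$. So a shortest path from $c_i$ to $c_j$ visits exactly one hub $u$.

Put $s_i=-1$ if $\lambda_i$ is joined to $u$, and $s_i=1$ otherwise. Define $s_j$ likewise. The path covers a distance of at least $1+s_i\delta_i$ in the star of $i$, and at least $1+s_j\delta_j$ in the star of $j$. Therefore
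$$2R+2+4\bigl(f(i,u)+f(j,u)\bigr)+s_i\delta_i+s_j\delta_j\ \le\ 2R+2-\gamma .$$
The sum at $u$ is a nonnegative integer, and $s_i\delta_i+s_j\delta_j\ge-2$. Hence $u$ is tight and $-s_i\delta_i-s_j\delta_j\ge\gamma$. This gives $\delta_i+\delta_j\ge\gamma$.

If the leaves conflict, then $s_i$ and $s_j$ are not both $-1$. They are not both $1$ either, since $\gamma>0$. So $|\delta_i-\delta_j|\ge\gamma$. □

*Proof (Theorem 2).* For every $\eta>0$, it is NP-hard to approximate the chromatic number of a $k$-vertex graph within a factor $k^{1-\eta}$ [8]. Let $H$ be a graph with $k$ vertices and at least one edge, and let $2\le q\le k$.

Create one agent for each vertex of $H$, with one leaf for each of $q$ colors. For every two leaves of different agents, create a hub that is joined to just these two leaves, with offsets 0. Omit this hub if the leaves represent the same color at adjacent vertices. Then $R=1$ and the graph is unweighted. All pairs are far, and the conflicting leaves are exactly those whose hub was omitted.

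If $q=\chi(H)$, then $\mathrm{OPT}\le2R$ by Lemma 3(a). An algorithm with the stated error returns a configuration of diameter at most $2R+2-\gamma$, where $\gamma=k^{-1+\varepsilon}$. Color vertex $i$ by the pair consisting of the color of $\lambda_i$ and the integer $\lfloor\delta_i/\gamma\rfloor$. By Lemma 3(b), this coloring is proper. It uses at most $(k^{1-\varepsilon}+1)\chi(H)$ colors, which is at most $k^{1-\varepsilon/2}\chi(H)$ for large $k$.

Trying all $q$ and keeping the best proper coloring would thus approximate $\chi(H)$ within $k^{1-\varepsilon/2}$ in polynomial time. □

## 4. Hardness for Bounded Cover Number and Treewidth

We now match Theorem 1 exactly for every $L$, using only $O(L)$ hubs in total.

**Theorem 3** (Exact threshold)**.** *Fix $L\ge2$. It is NP-hard to distinguish the following two cases, given an instance together with an integer $R$:*

- *$\mathrm{OPT}=2R$, and the cover number is at most $L$;*
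- *$\mathrm{OPT}\ge2R+2-\frac2{2L-1}$.*

*This holds for unit budgets in unweighted graphs that have treewidth at most $10L-5$ and become forests after the deletion of $18L-12$ nodes.*

*Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees an error strictly below $(2-\frac2{2L-1})b$ on instances of cover number at most $L$, even on these graphs.*

A coloring of a hypergraph is *proper* if no hyperedge is monochromatic. We use the following theorem of Dinur, Regev and Smyth [9]; see also [10].

> For every constant $q\ge2$, it is NP-hard to distinguish 3-uniform hypergraphs that have a proper 2-coloring from those that have no proper $q$-coloring.

We first give the construction and determine its far pairs (Lemma 4). We then show that, for a hypergraph of the second kind, $L-1$ different walking distances cannot separate all conflicts (Lemma 5).

**Reduction.** Put $t=4L-3$, and call the numbers $1,\dots,t$ *channels*. Let $H=(U,\mathcal E)$ be a 3-uniform hypergraph with at least one hyperedge. We build a hub instance from two identical copies, connected by $2L$ further hubs. We begin with one copy.

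*Reduction idea:* A channel consists of two hubs. An agent that owns the channel announces a sign by walking towards one of them. Another agent can use the channel to read the sign of exactly one owner. By reading three channels it checks one hyperedge, and no agent of the same walking distance can pass this check if the hyperedge is violated. Only these three channels are then used up. The others remain available for the next check, which keeps the number of hubs linear in $L$.

*Set of blocks:* A *test* is a set $\{(v_1,\kappa_1),(v_2,\kappa_2),(v_3,\kappa_3)\}$, where $\{v_1,v_2,v_3\}\in\mathcal E$ and $\kappa_1,\kappa_2,\kappa_3$ are distinct channels. A *block* of *depth* $\ell\in\{0,\dots,L-1\}$ is a sequence $B=(T_1,\dots,T_\ell)$ of tests in which no channel occurs twice. The $t-3\ell$ channels that do not occur are *free* in $B$.

The blocks form a tree under the prefix order, rooted at the empty sequence. A block is *below* $B$ if it has $B$ as a proper prefix. We use the words "depth" and "below" also for the agents in a block.

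*Set of agents:* Block $B=(T_1,\dots,T_\ell)$ contains an agent $(B,v,\kappa)$ for every $v\in U$ and every channel $\kappa$ that is free in $B$. This agent *owns* $\kappa$. For every $m\le\ell$ and every $(v',\kappa')\in T_m$, it *reads* the agent $((T_1,\dots,T_{m-1}),v',\kappa')$ on channel $\kappa'$. Thus it reads exactly one agent on each channel that is not free in $B$. Every block contains agents, since $t-3(L-1)=L$.

Let $N$ be the number of agents in the copy. Give them the even numbers $\nu(i)=2,4,\dots,2N$, block by block, in depth-first preorder of the tree. For a block $B$, define an interval $I_B$ with odd endpoints. Its left endpoint is one more than the largest number in $B$. Its right endpoint is one more than the largest number in or below $B$. The agents below $B$ have their numbers in the interior of $I_B$, and all other agents have their numbers outside $I_B$.

*Set of leaves:* An agent in block $B$ has one leaf for every function $\lambda\colon\{1,\dots,t\}\to\{+,-\}$ that is non-constant on the three channels of each test in $B$.

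*Channel hubs:* For each channel $\kappa$ there are two hubs $\kappa^+$ and $\kappa^-$. Every agent of the copy is attached to both, and its leaf $\lambda$ is joined to $\kappa^{\lambda(\kappa)}$. The set of its leaves is nonempty and closed under negation, so both hubs are joined to some leaf.

Put $M=2N+2$. If agent $i$ owns $\kappa$, set
$$f(i,\kappa^+)=-M+\nu(i),\qquad f(i,\kappa^-)=-M-\nu(i).$$
If an agent $j$ in block $B$ does not own $\kappa$, we give it a *window* $[x,x']$ on $\kappa$. The window is $I_B$ if $\kappa$ is free in $B$. Otherwise it is the single point $\nu(i')$, where $i'$ is the agent that $j$ reads on $\kappa$. Set
$$f(j,\kappa^+)=M-x,\qquad f(j,\kappa^-)=M+x'.$$

At the hubs of a channel, two owners have negative sums, and two non-owners have positive sums. An owner $i$ and a non-owner with window $[x,x']$ have the sums
$$\nu(i)-x\qquad\text{and}\qquad x'-\nu(i).\tag{1}$$

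*Connecting the copies:* Each of the two copies has its own channel hubs. For $\ell=0,\dots,L-1$ we add two hubs, each joined to all leaves of the agents attached to it.

- The hub $z_\ell$ has offset $0$ for the agents of depth $\ell$ in both copies.
- The hub $z'_\ell$ has offset $-1$ for the agents of depth $\ell$ in the first copy, and offset $+1$ for all agents in the second copy.

For fixed $L$, there are $O(|\mathcal E|^{L-1}|U|)$ agents, each with at most $2^t$ leaves, and all offsets are $O(N)$. So the instance can be built, and made unweighted, in polynomial time.

**Lemma 4.** *The far pairs and their conflicts are as follows.*

*(a) Any two agents from different copies form a far pair, and their leaves never conflict.*

*(b) Two agents in the same copy form a far pair if and only if one of them reads the other. If $j$ reads $i$ on channel $\kappa$, then $\lambda_i$ and $\lambda_j$ conflict if and only if $\lambda_i(\kappa)\ne\lambda_j(\kappa)$.*

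*Proof.* (a) Let the agent from the first copy have depth $\ell$. The common hubs are $z'_\ell$ and possibly $z_\ell$. They are tight and are joined to all leaves of both agents.

(b) Suppose that neither agent reads the other. If they own the same channel, the pair is near. Otherwise name them $i$ and $j$ so that $i$ is not below the block $B$ of $j$, and let $\kappa$ be the channel owned by $i$. The window of $j$ on $\kappa$ is either $I_B$ or the number of an agent other than $i$. In both cases it does not contain $\nu(i)$. By (1), the pair is near.

Now suppose that $j$ reads $i$ on $\kappa$. Let $B$ be the block of $i$, so that $j$ is below $B$. We go through all common hubs.

- On $\kappa$, the window of $j$ is $\{\nu(i)\}$. By (1), both $\kappa^+$ and $\kappa^-$ are tight.
- Let $\kappa'$ be the channel owned by $j$. It is free in the block of $j$. Hence it differs from $\kappa$ and is free in $B$. The window of $i$ on $\kappa'$ is therefore $I_B$, which has $\nu(j)$ in its interior. Both sums are positive.
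- On every other channel both agents are non-owners, so the sums are positive.
- The agents have different depths, so they share no hub $z_\ell$. In the first copy they share no hub $z'_\ell$. In the second copy their sum at each $z'_\ell$ is 2.

So the pair is far, and its tight hubs are exactly $\kappa^+$ and $\kappa^-$. One of these is joined to both leaves precisely when $\lambda_i(\kappa)=\lambda_j(\kappa)$. □

**Lemma 5.** *Suppose that $H$ has no proper coloring with $(2L)^t$ colors. Assign to every agent of one copy one of its leaves and a rank in $\{0,\dots,L-2\}$. Then some far pair of agents has equal ranks and conflicting leaves.*

*Proof.* Assume that no such pair exists. For $\ell=0,\dots,L-1$, we find a block $B$ of depth $\ell$ and a set $F$ of $\ell$ ranks such that no agent in or below $B$ has its rank in $F$. For $\ell=L-1$ this is a contradiction, since $B$ contains agents and $F$ contains all ranks.

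For $\ell=0$, take the root and $F=\emptyset$. Now let $B$ and $F$ be given, with $\ell\le L-2$. For $v\in U$ and a channel $\kappa$ free in $B$, let $\pi(v,\kappa)=(\rho,\sigma)$. Here $\rho$ is the rank of the agent $(B,v,\kappa)$, and $\sigma$ is the sign that its leaf gives to $\kappa$.

Color each $v\in U$ by the list of the values $\pi(v,\kappa)$ over all free channels $\kappa$. There are at most $(2L)^t$ lists. So the three vertices of some hyperedge $\{v_1,v_2,v_3\}$ have the same list.

The ranks in this list avoid $F$, so its entries take at most $2(L-1-\ell)$ values. Its length is
$$t-3\ell=4(L-1-\ell)+\ell+1>2\cdot2(L-1-\ell).$$
Hence some value $(\rho,\sigma)$, with $\rho\notin F$, occurs at three distinct free channels $\kappa_1,\kappa_2,\kappa_3$. In particular, $\pi(v_m,\kappa_m)=(\rho,\sigma)$ for $m=1,2,3$.

Let $B'$ be obtained from $B$ by appending the test $\{(v_1,\kappa_1),(v_2,\kappa_2),(v_3,\kappa_3)\}$. Every agent $j$ in or below $B'$ reads the three agents $(B,v_m,\kappa_m)$. Its leaf is non-constant on $\kappa_1,\kappa_2,\kappa_3$, so $\lambda_j(\kappa_m)\ne\sigma$ for some $m$. By Lemma 4(b), this leaf conflicts with the leaf of $(B,v_m,\kappa_m)$, which has rank $\rho$. Thus $j$ does not have rank $\rho$, and we continue with $B'$ and $F\cup\{\rho\}$. □

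*Proof (Theorem 3).* We apply the theorem of [9] with $q=(2L)^t$.

$\Rightarrow$ Suppose that $H$ has a proper coloring $\varphi\colon U\to\{+,-\}$. Move each agent $(B,v,\kappa)$ to a leaf $\lambda$ with $\lambda(\kappa)=\varphi(v)$ and with $\lambda(\kappa')=\varphi(v')$ for every pair $(v',\kappa')$ in a test of $B$. Such a leaf exists because the channels involved are distinct and $\varphi$ is proper.

By Lemma 4, no far pair has conflicting leaves. By Lemma 3(a), the diameter is at most $2R$. No configuration does better: for two agents from different copies, Lemma 3(b) with $\gamma>2$ would give $\delta_i+\delta_j>2$. Thus $\mathrm{OPT}=2R$.

Every agent of depth $\ell$ now stands within distance $R$ of $z_\ell$. So the cover number is at most $L$.

$\Leftarrow$ Suppose that $H$ has no proper coloring with $(2L)^t$ colors. Assume that some configuration has diameter at most $2R+2-\gamma$, where $\gamma>\frac2{2L-1}$.

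By Lemmata 3(b) and 4(a), we have $\delta_i+\delta_j\ge\gamma$ whenever $i$ and $j$ lie in different copies. Hence in one of the copies all agents satisfy $\delta_i\ge\gamma/2$. Give each agent $i$ of this copy the rank
$$\left\lfloor\frac{\delta_i}{\gamma}-\frac12\right\rfloor .$$
Since $0\le\frac{\delta_i}\gamma-\frac12\le\frac1\gamma-\frac12<L-1$, the ranks lie in $\{0,\dots,L-2\}$. By Lemma 5, some far pair $i,j$ has equal ranks and conflicting leaves. Equal ranks imply $|\delta_i-\delta_j|<\gamma$, which contradicts Lemma 3(b). Therefore $\mathrm{OPT}\ge2R+2-\frac2{2L-1}$.

*Structure of the graph.* There are $4t+2L=18L-12$ hubs, and deleting them leaves a forest.

For a tree decomposition, take one bag for each copy, containing its $2t$ channel hubs and all hubs $z_\ell,z'_\ell$. Make these two bags adjacent. For each agent $i$, attach to the bag of its copy a bag that additionally contains $p_i$. For each leaf of $i$, attach to the latter bag one that also contains this leaf. The width is $2t+2L+1=10L-5$. Subdividing edges preserves both bounds.

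Finally, suppose that a polynomial-time algorithm has error strictly below $(2-\frac2{2L-1})b$ on instances of cover number at most $L$. Run it with its polynomial time bound. It returns a feasible configuration of diameter less than $2R+2-\frac2{2L-1}$ in the first case. In the second case no such configuration exists. So it distinguishes the two cases. □

## 5. Minor-Closed Classes, Node Stops and Conclusion

To apply Theorem 1 to a graph class, we bound its cover number. We use the following case of [6, Theorem 3].

> In an unweighted $K_h$-minor-free graph, every family of pairwise intersecting balls (as sets of nodes) is met by a set of $O(h^2\log^{3/2}h)$ nodes. In a planar graph, at most $48\mathrm e\ln(66\mathrm e)<678$ nodes suffice.

**Lemma 6.** *The cover number is at most $w+1$ on graphs of treewidth at most $w$. It is $O(h^2\log^{3/2}h)$ on $K_h$-minor-free graphs for $h\ge3$, and at most 677 on planar graphs.*

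*Proof.* Take a rational optimum $(o_1,\dots,o_k)$ from Lemma 1. Scale the lengths and subdivide all edges into unit edges, so that every $o_i$ is a node and $\mathrm{OPT}/2$ is an integer. This subdivision is used only in the proof. It preserves the treewidth bound, the absence of a $K_h$ minor, and planarity.

The balls of radius $\mathrm{OPT}/2$ around the nodes $o_i$ are connected, and any two share a node. If $L$ nodes meet all these balls, then the cover number is at most $L$. The last two claims now follow from [6].

For the first claim, fix a tree decomposition of width at most $w$. The bags that meet a given ball form a subtree, and these subtrees intersect pairwise. By the Helly property of subtrees, one bag meets all the balls. □

**Theorem 4** (Graph classes)**.** *The following errors are achievable in polynomial time:*

- *$(2-\frac2{2w+1})b$ on graphs of treewidth at most $w$, for fixed $w$;*
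- *$(2-\Omega(h^{-2}\log^{-3/2}h))b$ on $K_h$-minor-free graphs, for fixed $h\ge3$;*
- *$(2-\frac2{1353})b$ on planar graphs.*

*Assume $\mathrm P\ne\mathrm{NP}$. Then no error below $(2-\frac{10}{w-9})b$ is achievable in the first case if $w\ge15$, and no error below $(2-\frac{10}{h-11})b$ in the second case if $h\ge17$. Moreover, a minor-closed class admits a polynomial-time algorithm with error $\alpha b$ for some constant $\alpha<2$ if and only if it is not the class of all graphs.*

*Proof.* The upper bounds follow from Theorem 1 and Lemma 6.

For $w\ge15$, apply Theorem 3 with $L=\lfloor(w+5)/10\rfloor\ge2$. Then $10L-5\le w$ and $2L-1\ge(w-9)/5$, which gives the first lower bound. Graphs of treewidth at most $h-2$ have no $K_h$ minor, which gives the second.

A minor-closed class other than the class of all graphs excludes some $K_h$, so the second upper bound applies to it. For the class of all graphs, Theorem 3 with a sufficiently large $L$ excludes every constant $\alpha<2$. □

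These upper bounds depend on the ability to stop inside an edge.

**Theorem 5** (Node stops)**.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm for MinDiam with node stops guarantees an error strictly below $2b$. This holds even for unit budgets in unweighted graphs of treewidth at most 15.*

*Proof.* Use the reduction of Section 4 with $L=2$. If $H$ has a proper 2-coloring, the configuration constructed there uses only nodes and has diameter $2R$.

Now suppose that $H$ has no proper coloring with $4^5$ colors, and that some node configuration has diameter less than $2R+2$. Every $\delta_i$ is 0 or 1. By Lemmata 3(b) and 4(a), the two copies cannot both contain an agent with $\delta_i=0$. So all agents of one copy have $\delta_i=1$. Give them all rank 0. Lemma 5 yields a far pair with conflicting leaves and $\delta_i=\delta_j$, which contradicts Lemma 3(b). Hence $\mathrm{OPT}\ge2R+2$ in this case. □

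On graphs of treewidth at most 15, the best error is therefore exactly $2b$ with node stops, and between $\frac43b$ and $\frac{60}{31}b$ with arbitrary stops, unless $\mathrm P=\mathrm{NP}$. So the two scenarios of [1] do have different additive thresholds.

Several questions remain. The saving for large treewidth $w$ lies between about $b/w$ and about $10b/w$, and we do not know the constant. For $K_h$-minor-free graphs, our bounds leave the exponent of $h$ between 1 and 2. We prove no lower bound for planar graphs or for treewidth between 2 and 14. For planar graphs with node stops, we do not know whether any constant fraction of $b$ can be saved.
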